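# On the dependence of block generalized orthogonal matching pursuit on the selection number and the block size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block generalized orthogonal matching pursuit (BgOMP) has two tuning parameters: the number $N$ of blocks selected per iteration and the block size $d$. The experiments of Qi et al. [4] suggest simple rules for both, for instance that $N=2$ is the best choice. In this paper, we ask whether any such rule holds for every sensing matrix. The recovery level of a pair $(N,d)$ is the largest $K$ such that, for all $k\le K$, every signal with $k$ nonzero blocks is recovered from noise-free measurements within $k$ iterations. We prove that the recovery levels of any finite family of pairs with $N\ge2$ can be prescribed arbitrarily among the integers $2,3,\dots$. A single underdetermined matrix with unit-norm columns attains all the prescribed values, and so does every sufficiently close matrix. The same holds when $E$ extra iterations are allowed, for levels of at least $3E+2$.

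**Keywords:** Compressed sensing; Generalized orthogonal matching pursuit; Block sparsity; Uniform recovery

## 1. Introduction

Compressed sensing seeks a sparse vector $\mathbf x\in\mathbb R^n$ from the measurements

$$\mathbf y=\mathbf{\Phi x},\tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ and usually $m<n$. Orthogonal matching pursuit (OMP) [1] builds the support one index at a time, while generalized OMP (gOMP) [2] adds $N$ indices per iteration. For signals whose nonzero entries fill a few blocks of length $d$, the corresponding methods are block OMP (BOMP) [3] and block gOMP (BgOMP) [4]. The latter is also called block orthogonal multi-matching pursuit [5].

The theory of these methods treats one pair $(N,d)$ at a time. In terms of the block restricted isometry constant, $\delta_{NK+1}<1/\sqrt{K/N+1}$ ensures recovery of all block $K$-sparse signals within $K$ iterations [4–6]. At equality, the first iteration may select only wrong blocks [5]. For $d=1$, an isometry bound independent of $K$ suffices if $\max\{K,\lfloor8K/N\rfloor\}$ iterations are allowed [7], and a coherence condition is given in [8].

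Comparisons on a fixed matrix are available for other pairs of algorithms, such as OMP and basis pursuit [1,10], or OMP and orthogonal least squares [9]. Nested supports are compared in [11]. To our knowledge, different values $N\ge2$ have been compared only through sufficient conditions and simulations.

The simulations in [4] show a regular pattern. For Gaussian block signals, recovery deteriorates steadily as $N$ goes from 2 to 9. The true block size works best, followed by its multiples. It is natural to ask how much of this regularity belongs to the algorithm itself. If a matrix works with $N=2$ and $N=4$, must it work with $N=3$? If it works with one block size, must it work with a multiple, at least for much sparser signals? We show that there is no implication of this kind. Our contributions are as follows.

- For any integers $k_{N,d}\ge2$, with $2\le N\le M$ and $1\le d\le D$, we construct one matrix on which the noise-free recovery level of each pair $(N,d)$ is exactly $k_{N,d}$. Its columns have unit norm, and $m/n$ is arbitrarily small. The level of BOMP can be prescribed as well, provided it is at least 2 and does not exceed the other levels for the same $d$.
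- The levels survive small perturbations of the matrix, so they do not depend on ties. The construction also works for any fixed number $E$ of extra iterations, when all levels are at least $3E+2$.

Two known ideas enter the construction. Wrong columns that correlate equally with all correct ones appear in sharpness examples such as that of [5]. Our groups of nearly equal columns obey a maximum principle familiar from ultrametric matrices [12]. The new ingredient is an iteration that records $N$ in the residual, in a way that no choice of signal can alter.

Section 2 defines the recovery level, and Section 3 describes the matrix. The results are stated in Section 4, and Section 5 concludes. The proofs are given in the appendices.

Throughout, $\mathbf\Phi[i]$ is the $i$th column block of $\mathbf\Phi$. For a set $\Lambda$ of block indices, $\mathbf\Phi_\Lambda$ and $\mathbf x_\Lambda$ are the corresponding restrictions, and $\mathbf P_\Lambda^\perp$ projects onto the orthogonal complement of $\operatorname{span}(\mathbf\Phi_\Lambda)$.

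## 2. Block sparsity and recovery level

### 2.1. The BgOMP algorithm

Let $d$ divide $n$, and cut $\mathbf x$ and $\mathbf\Phi$ into consecutive blocks of length $d$. The *score* of block $i$ for a residual $\mathbf r$ is $\|\mathbf\Phi[i]^{\mathrm T}\mathbf r\|_2$. One block *outscores* another if its score is strictly larger.

**Algorithm 1** (BgOMP, noise-free case).

1. Set $\Lambda=\emptyset$ and $\mathbf r=\mathbf y$.
2. While $\mathbf r\ne\mathbf 0$ and the iteration limit has not been reached, add to $\Lambda$ the $N$ blocks outside $\Lambda$ with the largest scores, and set $\mathbf r=\mathbf P^\perp_\Lambda\mathbf y$. If fewer than $N$ blocks remain, add them all.
3. Output the least-squares solution supported on $\Lambda$.

Ties may be broken in any way, and every choice allowed in step 2 is called *admissible*. The case $N=1$ is BOMP.

### 2.2. Recovery level

**Definition 1.** For an integer $E\ge0$, the *recovery level* $K^E_{N,d}(\mathbf\Phi)$ is the largest $K$, possibly $\infty$, with the following property. For all $k\le K$, every run of Algorithm 1 with iteration limit $k+E$ recovers every signal with $k$ nonzero blocks. We write $K_{N,d}=K^0_{N,d}$, which corresponds to the limit used in [4].

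A *state* is a triple $(\mathbf x,S,\Lambda)$, where $S$ contains the block support of $\mathbf x$ and $\Lambda$ is any set of blocks. Its residual is $\mathbf r=\mathbf P_\Lambda^\perp\mathbf{\Phi x}$. Blocks in $\Lambda$ are *selected*, blocks in $S-\Lambda$ are *missing*, and all others are *wrong*.

Selected blocks have score zero, and $\mathbf r$ is a combination of selected and missing columns. If $\mathbf r\ne\mathbf 0$, some missing block has a positive score, because $\|\mathbf r\|_2^2=\langle\mathbf r,\mathbf\Phi_{S-\Lambda}\mathbf x_{S-\Lambda}\rangle$.

## 3. Description of the sensing matrix

The sensing matrix will be block diagonal, and its main components are called *cells*. A cell is specified by integers $M,D\ge1$, a *size* $d\le D$, and *levels* $k_1,\dots,k_M$ with $2\le k_1<\infty$ and $k_1\le k_N\le\infty$.

### 3.1. Constants

Put $s=k_1+1\ge3$. Let $q_N=k_N-k_1$ when $k_N$ is finite, and let $Q$ be the largest of these numbers. When $k_N=\infty$, put $q_N=Q+1$. Define

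$$\rho=\frac35,\quad\gamma=\frac{25}{6s+9},\quad\chi=1-\rho^2\gamma,\quad\nu=\min\{d,2\},\quad\sigma=1-\frac\gamma\nu.\tag{2}$$

Then $\gamma,\chi,\sigma\in(0,1)$, and direct calculation gives

$$x_0:=\frac{1-\rho}{\chi}=\frac1{s\rho\gamma},\qquad\frac{s\rho}{\chi}=\frac{6s+9}{10}<s.\tag{3}$$

For $1\le N\le M$, define $\tau_N$, $\pi_N$ and, recursively, $\alpha_N$ by

$$\tau_N=\frac1{\sigma+N\gamma},\qquad\pi_N=(M+s)^{-N},\qquad\tau_N\sum_{l=1}^N\alpha_l=\frac12-q_N.\tag{4}$$

Fix $\xi\in(0,1)$ so small that

$$\frac{Q\xi}{1-\xi}\le\frac14,\qquad Q\big(1-(1-\xi)^{2Q}\big)\le\frac14,\qquad(1-\xi)^{2Q+1}>1-\rho\gamma\tau_1.\tag{5}$$

Finally, $\epsilon>0$ is taken sufficiently small in terms of all the above. Constants in $O(\cdot)$ depend neither on $\epsilon$ nor on the state.

### 3.2. Columns

Let $\|\mathbf u\|_2^2=\gamma$. The vectors $\mathbf v_i$, $\mathbf w_q$ and $\mathbf e$ below are unit vectors, orthogonal to $\mathbf u$ and to one another. The symbol $\mathbf e$ denotes a new vector for every column. For $1\le l\le M$, put

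$$\kappa_l=1-\epsilon\alpha_l+\epsilon^2\pi_l,\qquad\mathbf p_l=\kappa_l\mathbf u+\epsilon\alpha_l\mathbf b,\qquad\sigma_l=1-\|\mathbf p_l\|_2^2/\nu=\sigma+O(\epsilon),$$

and define the unit-norm columns

$$\begin{aligned}
\mathbf b&=\rho\mathbf u+\sqrt\chi\,\mathbf e,\\
\mathbf a_{i,l}&=\rho\mathbf u+\sqrt{\chi-\epsilon^4}\,\mathbf v_i+\epsilon^2\mathbf e,&&1\le i\le s-1,\\
\mathbf h_{q,l}&=\epsilon\mathbf b+\sqrt{1-\xi-\epsilon^2}\,\mathbf w_q+\sqrt\xi\,\mathbf e,&&1\le q\le Q,\\
\mathbf g_{l,j}&=\mathbf p_l/\sqrt\nu+\sqrt{\sigma_l}\,\mathbf e,&&1\le j\le\nu.
\end{aligned}\tag{6}$$

The $M$ columns $\mathbf a_{i,l}$ with the same $i$ form a *source cluster*. The $M$ columns $\mathbf h_{q,l}$ with the same $q$ form a *helper cluster*. The $\nu$ columns $\mathbf g_{l,j}$ form *decoy* $l$.

### 3.3. Arrangement of the columns

The columns are placed in consecutive windows of length $P=(D+1)!$.

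- Decoy $l$ has its own window, with $\mathbf g_{l,1}$ at position 1 and, if $\nu=2$, $\mathbf g_{l,2}$ at position $d$.
- The columns $\mathbf a_{1,l}$ and $\mathbf a_{2,l}$ share a window, at positions 1 and $d+1$.
- Every other column of (6) is at position 1 of its own window.

All remaining positions hold *padding* columns, which are new unit vectors orthogonal to everything else. The columns are linearly independent. Written in an orthonormal basis of their span, they form an invertible square matrix, which is the cell.

Suppose the cell is cut into blocks of length $d'\le D$. Each decoy lies in one block exactly when $d'\ge d$. The columns $\mathbf a_{1,l},\mathbf a_{2,l}$ share a block exactly when $d'>d$. No other columns of (6) share a block. A *core block* is one that contains $\mathbf b$, a source column or a decoy column.

The idea is as follows. An iteration can be lost only once, and only by choosing decoys $1,\dots,N$. The loss is made up if a later iteration finds two correct blocks. Sources and helpers have near copies that can fill the other $N-1$ places of an iteration, but $\mathbf b$ has none. The loss is therefore made up if $\mathbf b$ ranks above the sources. By (4), the chosen decoys raise $\mathbf b$ by $q_N-\frac12$ units of size $\epsilon\chi$, while each helper cluster in the support lowers it by at most about one unit. Hence a failing signal needs $s+q_N=k_N+1$ blocks.

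## 4. Recovery level analysis

We first give three lemmas on a single cell. The first shows that a cell cannot mislead the algorithm at any block size other than its own.

**Lemma 1.** *Cut a cell of size $d$ into blocks of length $d'\le D$. Suppose that, in a state with $\mathbf r\ne\mathbf 0$, a wrong block attains the largest score. Then $d'=d$, this block is a decoy, no core block is selected, and at least $s$ core blocks are missing.*

Proof: See Appendix A.

**Lemma 2.** *Let $d'=d$ and $N\le M$. Suppose that $N$ wrong blocks form an admissible choice in a state $(\mathbf x,S,\Lambda)$ with $\mathbf r\neq\mathbf 0$. Then they are decoys $1,\dots,N$.*

*Suppose also that $|S|\le k_N$. Then $N\ge2$. Moreover, let $\Lambda'$ consist of $\Lambda$, these decoys and any non-core blocks. The state $(\mathbf x,S,\Lambda')$ has two missing core blocks with positive scores such that*

1. *both outscore every wrong core block;*
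2. *every other wrong block is outscored by both of them or by a missing helper block.*

Proof: See Appendix B.

**Lemma 3.** *Let $d'=d$, $N\le M$ and $k_N<\infty$. There is a signal with $k_N+1$ nonzero blocks on which every run behaves as follows. The first $k_N+1$ iterations choose only blocks with positive scores. After them, the block of $\mathbf b$ is the only missing block, it outscores all others, and the $M-N$ unselected decoys have positive scores.*

Proof: See Appendix C.

These lemmas lead to the main result.

**Theorem 1.** *Let $M,D\ge1$ and $E\ge0$ be integers. For $1\le N\le M$ and $1\le d\le D$, let $k_{N,d}$ be an integer or $\infty$, with $3E+2\le k_{1,d}\le k_{N,d}$. Then there is an invertible matrix $\mathbf\Phi$ with unit-norm columns such that*

$$K^E_{N,d}(\mathbf\Phi)=k_{N,d}\qquad(1\le N\le M,\ 1\le d\le D).\tag{7}$$

*If all $k_{N,d}$ are finite, $\mathbf\Phi$ can instead be taken with unit-norm columns and arbitrarily small $m/n$. In both cases, (7) also holds for every matrix sufficiently close to $\mathbf\Phi$.*

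Proof: See Appendix D.

Taking $E=0$ and $k_{1,d}=2$ leaves no constraint among the pairs with $N\ge2$.

**Corollary 1.** *For any integers $k_{N,d}\ge2$, with $2\le N\le M$ and $1\le d\le D$, there is a matrix with unit-norm columns and arbitrarily small $m/n$ such that $K_{N,d}(\mathbf\Phi)=k_{N,d}$ for all these pairs.*

Using only the two levels $K$ and $K-1$, we obtain the following result.

**Corollary 2.** *Let $K\ge3$, and let $F$ be any subset of $\{2,\dots,M\}\times\{1,\dots,D\}$. There is an underdetermined matrix with unit-norm columns on which, for pairs in this range, BgOMP recovers every block $K$-sparse signal within $K$ iterations if and only if $(N,d)\in F$.*

**Remark 1.** No implication can be restored by accepting a large loss in sparsity. Let $(N,d)\ne(N',d')$, with $N\ge2$ or $d\ne d'$. Theorem 1 gives an invertible matrix with $K_{N,d}=\infty$ and $K_{N',d'}=2$. For example, $N=2$ and $N=4$ can recover every signal while $N=3$ fails on a signal with three nonzero blocks. Likewise, a signal with three nonzero blocks of length $d$ can defeat the true block size while every other block size up to $D$ recovers it. Here each block size is allowed as many iterations as the signal has nonzero blocks of that size.

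**Remark 2.** Since (7) holds on an open set, it has positive probability for Gaussian matrices with normalized columns and suitable dimensions, which is the ensemble used in [4]. This probability may be extremely small. Our matrices are highly coherent, and Theorem 1 does not contradict the typical behavior reported there.

**Remark 3.** The value $\nu=2$ is needed only for $d'<d$ in Lemma 1. If a single block size is of interest, one may take $\nu=1$. The invertible matrix then has orthonormal blocks.

## 5. Conclusions

We have shown that, on a general matrix, the worst-case performance of BgOMP is an arbitrary function of its two parameters. Every finite table of recovery levels with $N\ge2$ and entries at least 2 occurs on an open set of underdetermined matrices. A rule that ranks these parameter choices by recovery level must therefore use further information about the matrix.

The result concerns a limit of $k+E$ iterations with $E$ fixed, and each failing signal constructed here is recovered by one more iteration. Limits proportional to $k$ are not covered. Neither are levels below $3E+2$, nor tables in which BOMP has a higher level than some $N\ge2$ at the same block size.

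## Appendix A. Proof of Lemma 1

We first record identities that hold for every $\mathbf r$ in the span of a cell. Write $c(\boldsymbol\varphi)=\langle\boldsymbol\varphi,\mathbf r\rangle$, and let $z(\boldsymbol\varphi)$ be the coefficient of a column $\boldsymbol\varphi$ in $\mathbf r$. Put $\lambda=c(\mathbf u)$, $\mathbf g_l=\sum_j\mathbf g_{l,j}/\sqrt\nu$ and

$$A_i=\sum_lz(\mathbf a_{i,l}),\quad H_q=\sum_lz(\mathbf h_{q,l}),\quad G_l=\frac{\sum_jz(\mathbf g_{l,j})}{\sqrt\nu},\quad B=z(\mathbf b)+\epsilon\sum_l\alpha_lG_l+\epsilon\sum_qH_q.$$

From (6),

$$c(\mathbf b)=\rho\lambda+\chi B,\tag{8}$$

$$c(\mathbf a_{i,l})=\rho\lambda+(\chi-\epsilon^4)A_i+\epsilon^4z(\mathbf a_{i,l}),\tag{9}$$

$$c(\mathbf h_{q,l})=\epsilon c(\mathbf b)+(1-\xi-\epsilon^2)H_q+\xi z(\mathbf h_{q,l}),\tag{10}$$

$$c(\mathbf g_l)=c(\mathbf p_l)+\sigma_lG_l,\qquad c(\mathbf p_l)=\lambda+\epsilon\alpha_l\big(c(\mathbf b)-\lambda\big)+\epsilon^2\pi_l\lambda,\tag{11}$$

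$$\lambda/\gamma=\rho B+\rho\sum_iA_i+\sum_l\kappa_lG_l.\tag{12}$$

A decoy column with zero coefficient has correlation $c(\mathbf p_l)/\sqrt\nu$. A padding column with zero coefficient has correlation zero.

Let $\bar c_i$ be the mean correlation of source cluster $i$. By (9), a member with zero coefficient has correlation $\theta\bar c_i+(1-\theta)\rho\lambda$, where

$$\theta=\frac{\chi-\epsilon^4}{\chi-\epsilon^4+\epsilon^4/M}\in(0,1).$$

Eq. (10) gives a similar formula for helpers. This yields the following maximum principle.

**(MP)** If a member with zero coefficient has the largest absolute correlation in its cluster, that value is at most $\rho|\lambda|$ for a source cluster and at most $\epsilon|c(\mathbf b)|$ for a helper cluster. For the pairs $(\mathbf a_{1,l},\mathbf a_{2,l})$, the same holds in Euclidean norm with the bound $\sqrt2\rho|\lambda|$.

All wrong members of a cluster have the same correlation. Hence a wrong helper block is either outscored by a missing block of its cluster or has score at most $\epsilon|c(\mathbf b)|$.

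Now scale $\mathbf r$ so that the largest score is 1. Eliminate $B$, $A_i$ and $G_l$ from (12), using (8), the mean of (9), and (11). Since $1/\gamma=s\rho(1-\rho)/\chi$, we obtain

$$\frac\rho\chi\Big[c(\mathbf b)-\lambda+\sum_i(\bar c_i-\lambda)\Big]+\sum_l\frac{\kappa_l}{\sigma_l}\big(c(\mathbf g_l)-c(\mathbf p_l)\big)=O\big(\epsilon^4(1+|\lambda|)\big).\tag{13}$$

Substituting for $c(\mathbf p_l)$ turns this into

$$\sum_{\boldsymbol\varphi}\omega_{\boldsymbol\varphi}\big(c(\boldsymbol\varphi)-\lambda\big)=O\big(\epsilon^2(1+|\lambda|)\big).$$

Here $\boldsymbol\varphi$ runs over $\mathbf b$, the $\mathbf a_{i,l}$ and the $\mathbf g_l$, with weights $\rho/\chi+O(\epsilon)$, $\rho/(\chi M)$ and $1/\sigma+O(\epsilon)$, respectively. Let $\mu$ be the corresponding weighted mean of the $c(\boldsymbol\varphi)$. Then

$$\lambda=\mu+O(\epsilon^2).\tag{14}$$

If $d'\ge d$, all these correlations lie in $[-1,1]$, so $|\mu|\le1$. If $d'<d$, then $|c(\mathbf g_l)|\le\sqrt2$ and the others lie in $[-1,1]$, so $|\mu|$ is below $\sqrt2$ by a positive constant. By (10) and (11), $H_q$ and $G_l$ are $O(1)$.

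We next determine which wrong blocks can have score 1.

- A block of padding columns has score zero.
- Helper and source blocks are excluded by (MP), since $\sqrt2\rho<1$ and pairs occur only for $d'>d$.
- If the block of $\mathbf b$ is wrong, then $B=O(\epsilon)$, so $|c(\mathbf b)|\le\sqrt2\rho+O(\epsilon)<1$.
- If $d'<d$, a wrong block with a decoy column has score $|\mu|/\sqrt2+O(\epsilon)<1$.

Thus $d'\ge d$, and the block in question is a decoy $l$. After a change of sign, $c(\mathbf p_l)=1$.

Put $\Delta=1-\mu\ge0$. The weights are bounded above and away from zero, and each $c(\boldsymbol\varphi)$ is at most 1. Hence $c(\boldsymbol\varphi)=1-O(\Delta)$. By (11) and (14), $1=1-\Delta+O(\epsilon\Delta+\epsilon^2)$, so $\Delta=O(\epsilon^2)$. Therefore

$$\lambda,\ c(\mathbf b),\ c(\mathbf a_{i,l}),\ c(\mathbf g_l)\ \text{ are all }\ 1+O(\epsilon^2).\tag{15}$$

If $d'>d$, a pair would have score $\sqrt2+O(\epsilon^2)>1$ or more, which is impossible. So $d'=d$.

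By (15), no core block is selected, and the block of $\mathbf b$ is not wrong. It is therefore missing. Also $A_i=x_0+O(\epsilon^2)>0$ by (9). In each source cluster, a member with the largest coefficient is thus missing, and its correlation is strictly larger than that of the wrong members. This gives $s$ missing core blocks and completes the proof.

## Appendix B. Proof of Lemma 2

Lemma 1 applies, and we normalize $\mathbf r$ so that (15) holds. No chosen block is outscored by a missing block, so every chosen block has score at least $1-O(\epsilon^2)$. By (MP) and the last paragraph of Appendix A, all chosen blocks are decoys.

Let $J$ be their index set and $l=\max J$. By (11) and (15),

$$c(\mathbf p_j)=\lambda+\epsilon^2\pi_j+O(\epsilon^3)\qquad(1\le j\le M).$$

For $j\in J$ we have $c(\mathbf g_j)=c(\mathbf p_j)$. By admissibility, $c(\mathbf b)$, all $\bar c_i$ and all $c(\mathbf g_j)$ with $j\notin J$ are at most $c(\mathbf p_l)$. Dividing (13) by $\epsilon^2$ gives

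$$0\le\frac{s\rho}\chi\pi_l+\frac1\sigma\sum_{j\notin J}(\pi_l-\pi_j)+O(\epsilon).\tag{16}$$

If some $j<l$ were outside $J$, the sum would be at most $M\pi_l-(M+s)\pi_l=-s\pi_l$. Since $\sigma<1$ and $s\rho/\chi<s$, this contradicts (16). Hence $J=\{1,\dots,N\}$.

Now let $|S|\le k_N$. Since $|S|\ge s>k_1$, we have $N\ge2$. At most $\min\{Q,k_N-s\}\le q_N-1$ helper clusters meet $S$.

Let $c'$ denote correlation with $\mathbf r'=\mathbf P^\perp_{\Lambda'}\mathbf r$. The padding columns and the differences $\mathbf g_{l,1}-\mathbf g_{l,2}$ are orthogonal to $\mathbf b$ and to all $\mathbf a_{i,l}$, $\mathbf h_{q,l}$ and $\mathbf g_l$. Up to a combination of such vectors,

$$\mathbf r'=\mathbf r-\sum_{l\le N}t_l\mathbf g_l-\sum_{\mathbf h}t_{\mathbf h}\mathbf h,$$

where $\mathbf h$ runs over the helpers in $\Lambda'$ and the coefficients solve the normal equations.

Up to $O(\epsilon)$, the matrix of these equations is block diagonal. Its decoy part is $\sigma\mathbf I+\gamma\mathbf{11}^{\mathrm T}$, and each helper cluster contributes $\xi\mathbf I+(1-\xi)\mathbf{11}^{\mathrm T}$. The right-hand sides are bounded by 1, so all coefficients are $O(1)$. By (15), $t_l=\tau_N+O(\epsilon)$.

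Let $T_q$ be the sum of the $t_{\mathbf h}$ in cluster $q$. Adding the equations of that cluster gives

$$|T_q|\le\frac{\max_l|c(\mathbf h_{q,l})|}{1-\xi}+O(\epsilon).$$

The maximum is at most 1. By (MP), it is at most $\epsilon$ if the cluster does not meet $S$. Hence (5) gives $\sum_qT_q\le q_N-\frac34+O(\epsilon)$.

For any source column $\mathbf a$, we have $\langle\mathbf b-\mathbf a,\mathbf g_l\rangle=\epsilon\chi\alpha_l$ and $\langle\mathbf b-\mathbf a,\mathbf h\rangle=\epsilon\chi$. Combining this with (4) and (15),

$$c'(\mathbf b)-c'(\mathbf a)=\epsilon\chi\Big(q_N-\frac12-\sum_qT_q\Big)+O(\epsilon^2)\ge\frac{\epsilon\chi}4+O(\epsilon^2)>0.\tag{17}$$

Moreover, $0<N\gamma\tau_N<1$ and

$$c'(\mathbf a)=1-\rho N\gamma\tau_N+O(\epsilon),\qquad c'(\mathbf g_l)=1-N\gamma\tau_N+O(\epsilon)\quad(l>N).\tag{18}$$

Let $\mathbf a^*$ maximize $c'$ among the source columns. The change $c'-c$ is constant on each source cluster. By Appendix A, the block of $\mathbf a^*$ is therefore missing and outscores every wrong source block.

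By (17) and (18), the blocks of $\mathbf b$ and $\mathbf a^*$ satisfy assertion 1, and their scores exceed $1/3$. Any other wrong block has score $O(\epsilon)$ or is outscored by a missing helper block, by (MP). This proves assertion 2 and completes the proof.

## Appendix C. Proof of Lemma 3

Put $\eta_q=(1-\xi)^{2q}$, and take the signal with

$$\mathbf y=x_0\mathbf b+\sum_{i=1}^{s-1}(x_0+i\epsilon^3)\mathbf a_{i,1}+\sum_{q=1}^{q_N}\eta_q(\mathbf h_{q,1}-\epsilon\mathbf b).\tag{19}$$

It has $s+q_N=k_N+1$ nonzero blocks.

Initially $B=x_0$ and $G_l=0$. By (3) and (8)–(12), $\lambda$, $c(\mathbf b)$ and all source correlations are $1+O(\epsilon^3)$. Decoy $l$ has score $1+\epsilon^2\pi_l+O(\epsilon^3)$, and the helper scores are at most $(1-\xi)^2+O(\epsilon)$. The first iteration thus chooses decoys $1,\dots,N$.

We show by induction that each further iteration *clears* one cluster, meaning that it chooses the first member and $N-1$ other members. The order is helper clusters $1,\dots,q_N$, followed by source clusters $s-1,\dots,1$.

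Consider a state reached in this way, with $s-j$ source clusters cleared, where $1\le j\le s$. All correlations are $O(1)$, since $\|\mathbf r\|_2\le\|\mathbf y\|_2$. Average (9) or (10) over the selected members of a cleared cluster. This gives $A_i=-\rho\lambda/\chi+O(\epsilon^4)$ or $H_q=O(\epsilon)$, and the remaining members of that cluster have scores $O(\epsilon)$. The helper clusters with $q>q_N$ also have scores $O(\epsilon)$.

By (11), $G_l=-\lambda/\sigma+O(\epsilon)$ for $l\le N$, while $G_l=0$ for $l>N$. Substituting in (12) yields $\lambda=\lambda_j+O(\epsilon)$, where

$$\lambda_j=\frac{j/s}{1+N\gamma/\sigma+(s-j)\gamma\rho^2/\chi},\qquad0<\lambda_j\le\lambda_s=\sigma\tau_N<1.\tag{20}$$

The block of $\mathbf b$ and the uncleared source clusters have scores $1-\rho+\rho\lambda_j+O(\epsilon)$. The unselected decoys have the smaller positive scores $\lambda_j+O(\epsilon)$.

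Suppose first that $q\le q_N$ is the first uncleared helper cluster, so that $j=s$. Its first member has score $\eta_q+O(\epsilon)$, and its other members have scores $(1-\xi)\eta_q+O(\epsilon)$. We have $(1-\xi)\eta_q>\eta_{q+1}$. By (5), we also have

$$(1-\xi)\eta_q>1-\rho\gamma\tau_1\ge1-\rho N\gamma\tau_N=1-\rho+\rho\lambda_s.$$

Hence the next iteration clears cluster $q$.

Suppose next that helper clusters $1,\dots,q_N$ are cleared. By (4) and the definition of $B$,

$$B=x_0+\epsilon\Big[\Big(q_N-\frac12\Big)\frac{\lambda_j}{\lambda_s}-\sum_{q\le q_N}\eta_q\Big]+O(\epsilon^2).\tag{21}$$

The bracket is negative. This is clear for $q_N=0$, and otherwise it follows from $\sum_{q\le q_N}\eta_q\ge q_N-\frac14$, which is a consequence of (5). Thus $c(\mathbf b)<\rho\lambda+\chi x_0$. On the other hand,

$$c(\mathbf a_{i,l})=\rho\lambda+\chi x_0+i\chi\epsilon^3+O(\epsilon^4)\qquad(i<j),$$

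and the first member of each such cluster has its largest correlation. If $j\ge2$, the next iteration therefore clears source cluster $j-1$.

After $1+q_N+(s-1)=k_N+1$ iterations we have $j=1$. The scores listed after (20) give the remaining assertions, which completes the proof.

## Appendix D. Proof of Theorem 1

*Step 1: The matrix.* For each $d$ with $k_{1,d}<\infty$, take one *main* cell of size $d$ with levels $k_{N,d}-3E$. Take also $E$ *small* cells of size $d$, built with $2M$ in place of $M$ and with all levels equal to 2. Let $\mathbf\Phi$ be block diagonal, with these cells and one further component $\mathbf\Psi$. Every component will have a multiple of $P$ columns, so no block meets two components.

In the invertible case, $\mathbf\Psi$ is the identity matrix of order $P$.

In the underdetermined case, let $T=(M+1)(\max k_{N,d}+E+1)$ and fix $0<\beta<1/(1+\sqrt T)$. Take $\mathbf\Psi\in\mathbb R^{m_0\times n_0}$ with unit-norm columns and coherence at most $\mu_0=\beta/((T+1)D)$. By Hoeffding's inequality, a normalized random sign matrix has this property with positive probability when $n_0^2\exp(-m_0\mu_0^2/2)<1$. Hence $m/n$ can be made arbitrarily small.

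The Gram matrix of any $T+1$ blocks of $\mathbf\Psi$ is within $\beta$ of the identity in spectral norm. Consider a state of $\mathbf\Psi$ with $|S\cup\Lambda|\le T$ and residual $\mathbf{\Psi z}\neq\mathbf 0$, where $\mathbf z$ is supported on $S\cup\Lambda$. Every wrong block has score at most $\beta\|\mathbf z\|_2$, while some missing block has score at least $(1-\beta)\|\mathbf z\|_2/\sqrt T$. So no wrong block attains the largest score. The same is clear for the identity.

In the underdetermined case, all states below satisfy $|S\cup\Lambda|\le T$. In both cases, $\mathbf\Phi_{S\cup\Lambda}$ then has full column rank, and recovery is equivalent to selecting the whole support.

*Step 2: The lower bound.* Fix $(N,d)$. Call a choice *idle* if it contains no missing block. A choice *opens* a cell of size $d$ if it is the first to contain a core block of that cell. The residual splits over the components, so Lemma 1 and Step 1 give the following fact.

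**(F)** Suppose an admissible choice takes from some component a wrong block of positive score, but no missing block. Then that component is a cell of size $d$ with at least three missing core blocks, and the choice opens it.

Now consider any sequence of admissible choices that begins with an idle choice, in a state with nonzero residual. We claim the following.

**(a)** Every component met by the idle choice is a cell of size $d$ with at least three missing core blocks, and the idle choice opens it.

**(b)** Suppose the idle choice meets only the main cell, and this cell contains at most $k_{N,d}-3E$ blocks of $S$. Then the next choice containing a core block of this cell either contains two missing blocks or opens another cell.

The idle choice leaves out a missing block of positive score, so all its blocks have positive scores. Thus (a) follows from (F).

For (b), apply Lemma 2 to the main cell. If the choice in question contains both blocks given by that lemma, we are done. Otherwise it contains no block outscored by both. Its blocks then have positive scores, and its core blocks in the main cell are missing. Take one of these, and a second block of the choice, which exists because $N\ge2$. There are three cases.

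- If the second block is missing, we are done.
- If it is a wrong block of the main cell, a missing helper block is chosen as well.
- If it is a wrong block of another component, then either a missing block of that component is chosen or (F) applies.

This proves (b).

Let $\mathbf x$ have block support $S$ with $|S|=k\le k_{N,d}$. Run the algorithm for at most $k+E+1$ iterations. There are at most $E+1$ cells of size $d$, so by (a) at most $E+1$ iterations are idle. Hence the run selects all of $S$. If at most $E$ iterations are idle, it does so within $k+E$ iterations.

Suppose that $E+1$ iterations are idle. Each of them then meets exactly one cell, and every cell of size $d$ is opened by one of them. The small cells contain at least $3E$ blocks of $S$, so (b) applies to the main cell. The later choice in (b) exists, because missing core blocks remain. It is not idle by (a), so it opens no cell. It therefore contains two missing blocks, and the run takes at most $(E+1)+(k-1)$ iterations. Hence $K^E_{N,d}(\mathbf\Phi)\ge k_{N,d}$.

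*Step 3: The upper bound.* Let $k_{N,d}<\infty$. Put the signal of Lemma 3 in each cell of size $d$, and multiply it by $W^j$ in the $j$th small cell. The resulting signal has $k_{N,d}+1$ nonzero blocks.

On a small cell alone, every run ends after exactly four iterations. It chooses only blocks of positive score, because $2M-N\ge N-1$. There are finitely many such runs. For large $W$, the algorithm therefore spends four iterations on each small cell in turn.

It then spends $k_{N,d}-3E+1$ iterations on the main cell without selecting $\mathbf b$. Every run with limit $k_{N,d}+1+E$ thus fails, which proves (7).

*Step 4: Perturbation.* Let $\mathbf\Phi_j\to\mathbf\Phi$. For a fixed $\Lambda$ with $\mathbf\Phi_\Lambda$ of full column rank, the scores are continuous in the matrix and the signal. Admissibility is defined by weak inequalities, so it passes to limits. There are only finitely many supports and sequences of choices.

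If the signal of Step 3 had a successful run for infinitely many $j$, one such run would be admissible for $\mathbf\Phi$, which is impossible. So the upper bound persists.

Suppose the lower bound failed for infinitely many $j$, on signals $\mathbf x_j$. Passing to a subsequence, we may assume that they have a common support $S$ with $|S|=k\le k_{N,d}$. We may also assume that their failing runs, continued for up to $k+E+1$ iterations, make the same choices.

Consider an idle iteration, with missing set $R$. From then on, the residuals depend only on $(\mathbf x_j)_R$. Normalize these vectors and take a limit point $\mathbf x^*\ne\mathbf 0$. The choices from that iteration on are admissible for $\mathbf\Phi$ and $\mathbf x^*$, and the first residual is nonzero. A state allows $S$ to be larger than the support, so (a) and (b) hold for the common sequence of choices.

The count in Step 2 uses only (a) and (b). It shows that $S$ is selected within $k+E$ iterations, a contradiction. This completes the proof.
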